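# The isoperimetric limit of word2vec

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaffe et al. showed that the word2vec functional reduces to a spectral method for small vectors, and proposed to transfer the guarantees of manifold learning to it. We ask what the maximizer of their one-dimensional symmetric functional converges to in the regime of those guarantees, where the kernel bandwidth tends to zero. The limit is not an eigenfunction. After rescaling, it is the indicator of a set of least perimeter among the sets containing a fraction $1/(1+e^{1/e})\approx 0.409$ of the data. This fraction does not depend on the domain, its dimension, or the density. The entries of the maximizer concentrate at three levels, which we determine together with the first two terms of the maximal energy. The proof rests on a sharp inequality for the softmax of a symmetric rank-one matrix. It also produces graphs on which word2vec finds an asymptotically optimal cut while the spectral method loses a polynomial factor.

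## 1 Introduction

Word2vec [1] assigns numerical representations to elements $x_1,\dots,x_n$, using a row-stochastic matrix $P$ that records how strongly they are related. We work with the version studied by Jaffe, Kluger, Lindenbaum, Patsenker, Peterfreund and Steinerberger [2]. Each element receives one real number, and the vector $w\in\mathbb R^n$ is chosen to maximize
$$L(w)=\langle w,Pw\rangle-\sum_{i=1}^n\log\Big(\sum_{j=1}^n e^{w_iw_j}\Big).$$
We normalize the energy as
$$\mathcal E(w)=\tfrac1nL(w)+\log n,$$
so that $\mathcal E(0)=0$. For points in Euclidean space, the matrix used in [2] is
$$P_{ij}=\frac{K_{ij}}{\sum_kK_{ik}},\qquad K_{ij}=\exp\big(-\|x_i-x_j\|^2/h^2\big).\tag{1}$$

A Taylor expansion in [2] relates $L$ to the leading eigenvector of $P-\frac1n\mathbf 1$, where $\mathbf 1$ is the all-ones matrix. As $n\to\infty$ and $h\to0$, such eigenvectors approximate eigenfunctions of a Laplacian. *What does the maximizer of $L$ approximate?*

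The answer involves four constants:
$$\kappa=\log(1+e^{1/e}),\qquad p=\frac1{1+e^{1/e}},\qquad q=\frac{1-p}{e},\qquad r=1-p-q.$$
We show that the maximal energy tends to $\kappa\approx0.894$. Up to a global sign, the maximizer divides the data into three groups.

| Fraction of the data | Sign of $w_i$ | Order of magnitude |
|---|---|---|
| $p\approx0.409$ | positive | $h^{-1/3}\sqrt{\log(1/h)}$ |
| $r\approx0.374$ | negative | $h^{1/3}\sqrt{\log(1/h)}$ |
| $q\approx0.217$ | negative | $\sqrt{\log(1/h)}$ |

The first group dominates the embedding, and its position solves an isoperimetric problem. As a simple example, take the lazy random walk on a long cycle. The spectral embedding is a sinusoid, whereas the rescaled word2vec embedding tends to the indicator of an arc of about $147^\circ$.

## 2 Motivation and Related works

One motivation given in [2] for the spectral description is that it could give access to convergence theorems such as [3]. That paper proves $\|w\|^2\le n\log n/(1-\|P\|)$ for maximizers when $\|P\|<1$. It asks whether the logarithm can be removed, and whether the nonlinear part of word2vec can be useful. Both questions are answered along the way here.

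Much of the theory concerns high embedding dimension or small vectors. Levy and Goldberg [4] identified the matrix factorized by negative sampling when the dimension is unrestricted. Hashimoto et al. [5] related word embeddings of sufficient dimension to metric recovery. Harker and Bhaskara [6] analyzed one-dimensional embeddings of block models, with separate word and context vectors, while gradient descent stays close to its linearization. Karkada et al. [7] studied a quartic approximation of the loss. The maximizers considered here lie far outside the range of these expansions.

Lu and Steinerberger [8] optimized the diagonal of a symmetric softmax over unit vectors. In our problem the vectors are scalars, and the difficulty comes from their lengths being free. Calder et al. [9] derived continuum energies for SNE and t-SNE. Those involve the gradient of the embedding and the density of its image, and have no distinguished volume.

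García Trillos and Slepčev [10] proved that graph cuts on point clouds converge to perimeters. We use their results in the last step. Our task is to show that $L$, which contains neither a cut nor a volume constraint, produces both. The way a perimeter arises from a Dirichlet energy and a potential goes back to Modica and Mortola [11], and the bilinear relaxation of a cut that we use appears in Esedoğlu and Otto [12]. To our knowledge, the sharp inequality and the limit theorems below are new.

## 3 Results

In §3.1 we find the best constant in the estimate for the nonlinear term. In §3.2 we describe the maximizers on graphs with small cuts, and in §3.3 we treat point clouds. Section 4 contains the proofs and §5 gives two examples.

### 3.1 A sharp bound for the nonlinearity

For a finitely supported probability measure $\mu$ on $\mathbb R$, put
$$M(x)=\int e^{xy}\,d\mu(y),\qquad G(\mu)=\int\big(x^2-\log M(x)\big)\,d\mu(x).$$
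If $\mu_w=\frac1n\sum_i\delta_{w_i}$, then
$$\mathcal E(w)=G(\mu_w)-\tfrac1n\langle w,(I-P)w\rangle.\tag{2}$$

**Theorem 3.1 (Sharp softmax inequality).** *We have $\sup_\mu G(\mu)=\kappa$. In particular, for all $n$ and all $w\in\mathbb R^n$,*
$$\prod_{i=1}^n\frac{e^{w_i^2}}{\sum_{j=1}^ne^{w_iw_j}}\le\Big(\frac{1+e^{1/e}}{n}\Big)^n,$$
*and $1+e^{1/e}$ cannot be replaced by a smaller constant.*

Thus $\mathcal E\le\kappa$ for every doubly stochastic $P$. For any real matrix with $\|P\|<1$, comparison with $w=0$ in (2) shows that a maximizer satisfies
$$\|w\|^2\le\frac{\kappa n}{1-\|P\|}.$$
This removes the logarithm from [2, Theorem 3.2].

### 3.2 Optimal vectors select minimum cuts

Consider row-stochastic $n\times n$ matrices $P$, with $n\to\infty$ along some sequence. For $A\subset\{1,\dots,n\}$ define
$$\underline{\mathrm{cut}}(A)=\frac1n\sum_{i\in A,\,j\notin A}\min(P_{ij},P_{ji}),$$
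and define $\overline{\mathrm{cut}}(A)$ with the maximum in place of the minimum. We assume that there are positive numbers $\varepsilon=\varepsilon_n\to0$ with the following properties.

- **(H1)** $P_{ij}\le C_0P_{ji}$ for a constant $C_0$, and $\frac1n\sum_{i,j}|P_{ij}-P_{ji}|=O(\varepsilon^{1/2})$.
- **(H2)** Whenever $|A|/n\to p$, we have $\underline{\mathrm{cut}}(A)\ge(1-o(1))\varepsilon$.
- **(H3)** There are disjoint sets $A,B$ with $|A|/n=p+O(\varepsilon^{1/6})$ and $|B|/n=q+O(\varepsilon^{1/6})$, such that $\overline{\mathrm{cut}}(A)\le(1+o(1))\varepsilon$ and $\overline{\mathrm{cut}}(B)=O(\varepsilon^{1/2})$.

The first condition is automatic for symmetric $P$. The others say that $\varepsilon$ is the minimum cut at volume $p$, and that a second set can be removed fairly cheaply. Set
$$\ell=\frac13\log\frac1\varepsilon,\qquad a=\Big(\frac{r}{2e\varepsilon}\Big)^{1/3}\sqrt\ell.\tag{3}$$
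We call $w$ *almost optimal* if $\mathcal E(w)\ge\sup\mathcal E-\varepsilon^{1/3}$. Such vectors exist because $L\le0$, and they include all maximizers.

**Theorem 3.2 (Three levels and a minimum cut).** *Assume (H1)–(H3) and let $w$ be almost optimal. After replacing $w$ by $-w$ where necessary, the following hold.*

1. *The energy is*
$$\mathcal E(w)=\kappa-(1+o(1))\Big(\frac r{2e}\Big)^{2/3}\varepsilon^{1/3}\log\frac1\varepsilon.$$
2. *Up to $o(n)$ exceptions, $pn$ entries of $w$ equal $(1+o(1))a$, $rn$ entries equal $-(1+o(1))\ell/a$, and $qn$ entries equal $-(1+o(1))\sqrt\ell$.*
3. *There is a set $A$, differing from $\{i:w_i>0\}$ in $o(n)$ elements, such that*
$$\underline{\mathrm{cut}}(A)=(1+o(1))\varepsilon,\qquad \|w/a-1_A\|^2=o(n).$$

In particular, $\|w\|^2/n\sim pa^2\to\infty$, and the cosine of the angle between $w$ and the constant vector tends to $\sqrt p$. The two empirical observations in [2], that $\|w\|$ is of order $\sqrt n$ and that $w$ has mean close to zero, therefore both fail in this regime.

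### 3.3 The limit on point clouds

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with Lipschitz boundary. Let $\rho$ be a Lipschitz probability density on $\Omega$ that is bounded away from zero. The relative perimeter with weight $\rho$ is $\mathrm{Per}_\rho(E)=\int_\Omega\rho\,d|D1_E|$. For smooth sets this is the integral of $\rho$ over $\partial E\cap\Omega$. Put
$$\mathcal I=\min\Big\{\mathrm{Per}_\rho(E):E\subset\Omega,\ \int_E\rho=\frac1{1+e^{1/e}}\Big\}.\tag{4}$$
The minimum is attained by compactness in $BV$, and it is positive because $\Omega$ is connected.

**Theorem 3.3 (Isoperimetric limit).** *Let $x_1,x_2,\dots$ be independent with density $\rho$. Define $P$ by (1), where $h=h_n\to0$ and $nh^{d+1}\ge\log n$. Almost surely, (H1)–(H3) hold with*
$$\varepsilon=\frac{\mathcal I\,h}{2\sqrt\pi}.$$
*Moreover, for any almost optimal vectors $w$, with signs as in Theorem 3.2, every subsequence has a further subsequence along which*
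$$\frac1{na}\sum_{i=1}^nw_i\,\delta_{x_i}\ \longrightarrow\ 1_E\,\rho\,dx\quad\text{weakly},$$
*where $E$ is a minimizer in (4).*

### 3.4 Outlook

The two terms in (2) have separate roles. The nonlinear term fixes the number of groups and their proportions. The term involving $P$ decides where the positive group lies. Their balance fixes the three levels.

Our results concern global optimization of the symmetric functional in embedding dimension one. We do not claim that gradient ascent finds these vectors. We also do not determine where the third group lies, since that is decided at a lower order of the energy. Finally, Theorem 3.3 does not cover bandwidths at the connectivity threshold. It would be interesting to know whether the fraction $p$ persists there.

## 4 Proofs

We write $X\lesssim Y$ if $X\le CY$ for a constant independent of $n$. All measures in §4.1–4.3 have finite support.

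### 4.1 The sharp inequality

The first lemma derives an averaged inequality from a condition on pairs.

**Lemma 4.1.** *Suppose $k_{ij}>0$ and $k_{ij}+\log k_{ji}\ge1$ for all $i,j$. Then every probability vector $\pi$ satisfies*
$$\sum_i\pi_i\log\Big(\sum_jk_{ij}\pi_j\Big)\ge0.$$

*Proof.* Let $s_i=\log\sum_jk_{ij}\pi_j$ and $\Phi(s,t)=e^{-\max(s,t)}(2+|s-t|)$. If $s_i\ge s_j$, then
$$k_{ij}+k_{ji}e^{s_i-s_j}\ge k_{ij}+1+\log k_{ji}+s_i-s_j\ge2+s_i-s_j.$$
By symmetry in $i$ and $j$, it follows that
$$2=\sum_{i,j}\pi_i\pi_j\big(k_{ij}e^{-s_i}+k_{ji}e^{-s_j}\big)\ge\sum_{i,j}\pi_i\pi_j\Phi(s_i,s_j).$$
For fixed $t$, the function $\Phi(\cdot,t)$ is $C^1$. It is linear for $s\le t$ and has second derivative $(s-t)e^{-s}$ for $s>t$. Hence $\Phi$ is convex in each variable separately. Applying Jensen's inequality twice gives $2\ge\Phi(\bar s,\bar s)=2e^{-\bar s}$, where $\bar s=\sum_i\pi_is_i$. Thus $\bar s\ge0$. ∎

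**Lemma 4.2.** *If $\nu$ is a finite measure supported in $[0,\infty)$ or in $(-\infty,0]$, then*
$$U:=\int(e^{x^2}-1)\exp\Big(-\int(e^{xy}-1)\,d\nu(y)\Big)\,d\nu(x)\le\frac1e.$$

*Proof.* We may assume that $\nu\neq0$ and that its atoms $y_i$ are positive. Put $F(t)=e^t-1$ and $k_{ij}=F(y_iy_j)/F(y_i^2)$. We check the hypothesis of Lemma 4.1.

For $0<x\le y$ let $\alpha=F(xy)/F(x^2)\ge1$ and $\beta=F(xy)/F(y^2)$. The function $g(t)=t/(1-e^{-t})$ satisfies $g'\le1$, since $g(t)-t=t/(e^t-1)$ is decreasing. It also satisfies $g(t)-t/2=(t/2)\coth(t/2)\ge1$. Therefore
$$y\,\partial_y(\alpha+\log\beta)=(\alpha+1)g(xy)-2g(y^2)\ge(\alpha-1)g(xy)-2y(y-x),$$
and
$$\alpha-1=\frac{(e^{x(y-x)}-1)\,g(x^2)}{x^2}\ge\frac{y-x}{x}\Big(1+\frac{x(y-x)}2\Big)\Big(1+\frac{x^2}2\Big)\ge\frac{y-x}x\Big(1+\frac{xy}2\Big).$$
We have $1+t/2\ge2(1-e^{-t})$, because the minimum of $t/2+2e^{-t}$ is $\log2+\frac12>1$. Hence $(\alpha-1)g(xy)\ge2y(y-x)$.

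So $\alpha+\log\beta$ is nondecreasing in $y$, and it equals $1$ at $y=x$. This gives $\alpha+\log\beta\ge1$. It also gives $\beta+\log\alpha\ge e^{1-\alpha}+\log\alpha\ge1$, since the middle expression is increasing for $\alpha\ge1$. Lemma 4.1 therefore applies.

With $c_i=F(y_i^2)\nu(\{y_i\})$ we have $U=\sum_ic_i\exp(-\sum_jc_jk_{ji})$. Let $\pi_i$ be the $i$-th term divided by $U$, and let $b_j=\sum_ik_{ji}\pi_i$. Using $\log t-bt\le-1-\log b$, we obtain
$$\log U=\sum_j\pi_j\Big(\log\frac{c_j}{\pi_j}-b_j\frac{c_j}{\pi_j}\Big)\le-1-\sum_j\pi_j\log b_j\le-1.\qquad∎$$

We now rewrite $G$ using the Gibbs variational principle. Given $\mu$, define
$$d\nu=\frac{d\mu}{M},\qquad\psi(x)=\int e^{xy}\,d\nu(y),\qquad T=\int e^{x^2-\psi}\,d\nu,\qquad d\tilde\mu=\frac1Te^{x^2-\psi}\,d\nu.$$
Then $\int\psi\,d\mu=\int M\,d\nu=1$. With $T_*=e^{\kappa-1}$, this gives the identity
$$\kappa-G(\mu)=\mathrm{KL}(\mu\,\|\,\tilde\mu)+\Delta,\qquad\Delta:=\log(T_*/T).\tag{5}$$

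Let $\mathbb R_+=(0,\infty)$ and $\mathbb R_-=(-\infty,0]$, and write $\int_\pm$ for integrals over these sets. Put
$$z_\pm=\nu(\mathbb R_\pm),\qquad z=z_++z_-,\qquad m_\pm=\int_\pm|y|\,d\nu,\qquad\psi_\pm(x)=\int_\pm e^{xy}\,d\nu(y).$$
After reflecting $\mu$ if necessary, **we always assume $m_+\le m_-$**. In particular $z_->0$.

Decompose $T\tilde\mu=\tau_0+\tau_++\tau_-$, where
$$d\tau_0=e^{-\psi}d\nu,\qquad d\tau_\pm=1_{\mathbb R_\pm}(e^{x^2}-1)e^{-\psi}d\nu,$$
and denote the total masses by $T_0,T_\pm$. Then $T_*-T=R_0+R_++R_-$, where
$$R_\pm=e^{-z_\pm-1}-T_\pm,\qquad R_0=T_*-T_0-e^{-z_+-1}-e^{-z_--1}.$$
Lemma 4.2, applied on each half-line, says that $\int e^{\psi_\mp}d\tau_\pm\le e^{-z_\pm-1}$. Hence
$$R_\pm\ge\int\psi_\mp\,d\tau_\pm\ge0.\tag{6}$$

Finally, let $f(t)=(t+1/e)e^{-t}$. Its unique maximum is at $z_*=1-1/e$, and $T_*=1/e+f(z_*)$. Since $\psi\ge z_\pm$ on $\mathbb R_\pm$,
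$$R_0\ge T_*-f(z_+)-f(z_-).\tag{7}$$
The next lemma accounts for the interaction between the half-lines.

**Lemma 4.3.** *We have $\psi\ge z$ on $\mathbb R_-$, and*
$$R_0\ge(1-\theta)J,\qquad\text{where}\quad\theta=\frac{e^{z_-}-1}{e\,z_-},\quad J=\int_-(e^{-z}-e^{-\psi})\,d\nu.$$
*Moreover, $R_0\ge0$.*

*Proof.* For $x\in\mathbb R_\pm$ let $t(x)=\int_\mp(1-e^{xy})\,d\nu(y)$. Then
$$0\le t(x)\le\min(z_\mp,|x|m_\mp),\qquad\psi(x)\ge z+|x|m_\pm-t(x),\qquad\int_+t\,d\nu=\int_-t\,d\nu.$$
In particular $\psi\ge z$ on $\mathbb R_-$, so $J\ge0$. We claim that
$$\int_+(e^{z-\psi}-1)\,d\nu\le\theta z_-(e^{z_+}-1)+\theta e^zJ.\tag{8}$$

This is trivial if $z_+=0$. Otherwise let $\lambda=m_+/m_-\in(0,1]$. On $\mathbb R_+$ we have $z-\psi\le(1-\lambda)t\le z_-$. By convexity of the exponential on $[0,z_-]$,
$$e^{z-\psi}-1\le\theta\,e(1-\lambda)t\qquad\text{on }\mathbb R_+.$$
On $\mathbb R_-$ we have $z-\psi\le t-t/\lambda$ and $t\le z_+$. We use
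$$e^t=e\cdot e^{t+\lambda-1}e^{-\lambda}\ge e(t+\lambda)(1-\lambda),\qquad1-e^{-t/\lambda}\ge\frac t{t+\lambda},$$
to obtain
$$e(1-\lambda)t\le e^t-e^{t-t/\lambda}\le e^{z_+}-e^{z-\psi}\qquad\text{on }\mathbb R_-.$$
Since $t$ has the same integral over both half-lines, (8) follows.

Multiplying (8) by $e^{-z}$ gives
$$T_0\le ze^{-z}+\tfrac1e(1-e^{-z_+})(1-e^{-z_-})-(1-\theta)J.$$
Therefore
$$R_0\ge T_*-\tfrac1e-f(z)+(1-\theta)J\ge(1-\theta)J.$$
This is nonnegative when $\theta\le1$. The condition $\theta>1$ is equivalent to $f(z_-)<1/e$, and in that case $R_0>0$ by (7). ∎

**Proof of Theorem 3.1.** By (6) and Lemma 4.3 we have $T\le T_*$. Now (5) gives $G\le\kappa$.

For sharpness, let $\varepsilon\to0$ and define $a,\ell$ by (3). Note that
$$e^{-\ell}=\varepsilon^{1/3},\qquad\frac re\cdot\frac{\ell^{3/2}}a=2a^2\varepsilon,\qquad a^2\varepsilon=\Big(\frac r{2e}\Big)^{2/3}\varepsilon^{1/3}\ell.\tag{9}$$
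Let $\mu$ have masses $p',r',q'$ at $a,\,-\ell/a,\,-\sqrt\ell$, where $(p',r',q')=(p,r,q)+O(\varepsilon^{1/6})$. Up to errors $O(\varepsilon^{1/3})$, the values of $x^2-\log M(x)$ at these three points are
$$-\log p',\qquad-\log(1-p')-\frac{q'}{1-p'}\cdot\frac{\ell^{3/2}}a,\qquad-\log q'.$$
The function $-p'\log p'-q'\log q'-(1-p'-q')\log(1-p')$ has value $\kappa$ and gradient zero at $(p,q)$. Consequently
$$G(\mu)=\kappa-(2+o(1))a^2\varepsilon.\tag{10}$$
This tends to $\kappa$. The masses may be taken rational, so the product inequality is sharp as well. ∎

### 4.2 Stability

**Lemma 4.4.** *Suppose $G(\mu)\to\kappa$ along a sequence of measures, each reflected so that $m_+\le m_-$. There are $u,v\to\infty$ such that $\mu$ gives mass $p+o(1)$ to points $(1+o(1))u$, mass $q+o(1)$ to points $-(1+o(1))v$, and mass $r+o(1)$ to $[-1,0]$.*

*The restriction $\nu_0$ of $\nu$ to $[-1,0]$ has mass $z_*+o(1)$. If $\zeta$ is the average of $|y|$ with respect to $\nu_0$, then*
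$$e^{-u\zeta}\lesssim\int e^{-u|y|}d\nu_0(y)\lesssim\Delta,\qquad e^{-(1+o(1))v^2}\le\Delta,\qquad(1-o(1))\frac re\,v\zeta\le\Delta.\tag{11}$$

*Proof.* By (5), the quantities $\Delta,R_0,R_\pm$ tend to zero. By Pinsker's inequality, so does the total variation distance between $\mu$ and $\tilde\mu$. Since $\int\psi\,d\mu=1$,
$$\tilde\mu(\psi>K)\le1/K+o(1).\tag{12}$$

*Step 1: the masses.* By (7), $f(z_+)+f(z_-)\ge T_*-o(1)$. Since $\max f<T_*$ and $f(\infty)=0$, both $z_\pm$ are bounded. Hence $T_-\gtrsim1$. By (6) and (12), there are points $x\le0$ with $\psi(x)=O(1)$ and $\psi_+(x)\to0$. At these points $|x|m_+\le|x|m_-\le\psi(x)$. When $z_+>0$, Jensen's inequality gives
$$\psi_+(x)\ge z_+\exp(-\psi(x)/z_+).$$
Thus $z_+\to0$. It follows that $f(z_-)\to\max f$, so $z_-\to z_*$. The definitions of $R_\pm$ now give
$$T_+\to pT_*,\qquad T_-\to qT_*,\qquad T_0\to rT_*.$$
Also $\theta\to(e^{z_*}-1)/(e-1)<1$. Since $\Delta\ge(R_0+R_++R_-)/T_*$, Lemma 4.3 gives $J\lesssim\Delta$.

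*Step 2: the levels.* Fix $\delta>0$ and let $N=\nu((-\infty,-\delta])$. For $x\le-\delta$ we have $\psi(x)\ge z_-+\delta^2N$. Hence
$$J\ge N\big(e^{-z}-e^{-z_--\delta^2N}\big),$$
and so $N\to0$. Thus $\nu$ has mass $o(1)$ outside $[-\delta,0]$, for every $\delta>0$. Consequently $\tau_0$ has mass $o(1)$ outside $[-1,0]$, and $\tau_\pm$ have mass $o(1)$ on every fixed bounded interval.

Let $u$ and $-v$ be medians of $\tau_+$ and $\tau_-$. Then $u,v\to\infty$. Since $d\nu\ge e^{-y^2}d\tau_+$, for $s\ge1$ and $x\ge(1+\delta)s$ we have
$$\psi(x)\ge\int_{[1,s]}e^{y(x-y)}\,d\tau_+(y)\ge e^{\delta s}\,\tau_+([1,s]).$$
Taking $s=u$ and using (12) shows that $\tau_+([(1+\delta)u,\infty))\to0$. Taking $s=u/(1+\delta)$ shows that $\tau_+([1,s])\to0$, because $[u,\infty)$ has $\tilde\mu$-mass bounded below. The same argument applies to $\tau_-$. This proves the description of $\tilde\mu$, and hence of $\mu$.

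*Step 3: the three estimates.* For $0<x\le u$ we have $\psi_-(x)\ge\int e^{-u|y|}d\nu_0$, and $\tau_+((0,u])\ge T_+/2$. The first estimate follows from (6) and Jensen's inequality.

For $x\le-v$,
$$\psi(x)\ge z_-+\int_{[-v,0]}(e^{y^2}-1)\,d\nu\ge z_-+T_-/2.$$
Thus $J\gtrsim\nu((-\infty,-v])\gtrsim e^{-(1+o(1))v^2}$, where we used Step 2 and $d\nu\ge e^{-x^2}d\tau_-$. This gives the second estimate.

Finally, let $m_0=\int|y|\,d\nu_0=(z_*+o(1))\zeta$. For $x<-1$,
$$\psi(x)\ge z_-+|x|m_0+\int_{y<-1}(e^{xy}-1)\,d\nu(y).$$
Applying Lemma 4.2 to the restriction of $\nu$ to $(-\infty,-1)$ yields
$$\int_{x<-1}e^{|x|m_0}\,d\tau_-\le e^{-z_--1}.$$
We also have $\tau_-([-1,0])\le2m_0$. Therefore
$$R_-\ge m_0\Big(\int_{x<-1}|x|\,d\tau_--2\Big)\ge(1-o(1))\,z_*q\,T_*\,v\zeta.$$
Since $z_*q=r/e$, the third estimate follows. ∎

### 4.3 Graphs

**Proof of Theorem 3.2.**

*Step 1: a competitor.* Take $A,B$ from (H3). Let $w'$ equal $a$ on $A$, $-\sqrt\ell$ on $B$, and $-\ell/a$ elsewhere. Grouping the terms indexed by $(i,j)$ and $(j,i)$, we find
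$$\frac1n\sum_{i,j}P_{ij}w_i'(w_i'-w_j')\le(a+\sqrt\ell)^2\,\overline{\mathrm{cut}}(A)+\ell\,\overline{\mathrm{cut}}(B)\le(1+o(1))a^2\varepsilon.$$
By (2), (9) and (10), every almost optimal $w$ satisfies
$$\kappa-\mathcal E(w)\le(3+o(1))a^2\varepsilon.\tag{13}$$

*Step 2: symmetrization.* Let $S_{ij}=\min(P_{ij},P_{ji})$ and $\sigma_i=\sum_jS_{ij}\in[1/C_0,1]$. By (H1), $\gamma:=1-\frac1n\sum_i\sigma_i=O(\varepsilon^{1/2})$. Define
$$\mu=\frac1{(1-\gamma)n}\sum_i\sigma_i\delta_{w_i},\qquad\mathcal D(w)=\frac1{2n}\sum_{i,j}S_{ij}(w_i-w_j)^2.$$
The measures $\mu$ and $\mu_w$ differ by $O(\gamma)$ in total variation, and $\mu_w\le C_0\mu$. We choose the sign of $w$ so that $m_+\le m_-$ for $\mu$.

Write $\mathcal E(w)=\frac1n\sum_{i,j}P_{ij}\log Q_{ij}$, where $Q_{ij}=ne^{w_iw_j}/\sum_ke^{w_iw_k}$. Label the entries in increasing order. Whatever the sign of $w_i$,
$$\log Q_{ij}\le b_j:=\log\frac n{\min(j,n+1-j)},\qquad\text{and}\qquad\frac1n\sum_jb_j^4\lesssim1.$$
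The column sums of $P-S$ are at most $C_0$ and have average $\gamma$. By Hölder's inequality, $P-S$ contributes at most $O(\gamma^{3/4})$ to $\mathcal E(w)$. For the contribution of $S$, use
$$\log Q_{ij}\le w_i(w_j-w_i)+w_i^2-\log M(w_i)-\log(1-\gamma).$$
Altogether, $\mathcal E(w)\le(1-\gamma)G(\mu)-\mathcal D(w)+O(\varepsilon^{3/8})$. By (13), $G(\mu)>0$ for large $n$, so
$$\kappa-G(\mu)+\mathcal D(w)\le\kappa-\mathcal E(w)+O(\varepsilon^{3/8})\le(3+o(1))a^2\varepsilon.\tag{14}$$

Lemma 4.4 applies, and $\Delta\le e^{-(1-o(1))\ell}$ by (5) and (9). From (11) we obtain
$$u\zeta\ge(1-o(1))\ell,\qquad v\ge(1-o(1))\sqrt\ell,\qquad\Delta\ge(1-o(1))\frac re\,v\zeta\ge(2-o(1))\frac{a^3\varepsilon}u.\tag{15}$$

*Step 3: the interface.* Fix $\delta\in(0,\frac12)$. Let $s(x)$ equal $0$ for $x\le\delta u$, equal $1$ for $x\ge(1-\delta)u$, and be linear in between. Put $V=(1-2\delta)^2u^2s(1-s)$. On $[\delta u,(1-\delta)u]$ we have
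$$x^2+V(x)=ux-\delta(1-\delta)u^2,\qquad M(x)\ge e^{ux-o(u^2)},$$
the latter by Lemma 4.4. The integral of $e^{x^2+V}$ against $\nu=\mu/M$ over this interval is therefore at most $e^{-cu^2}$, for some $c=c(\delta)>0$. Jensen's inequality gives
$$G(\mu)-1+\int V\,d\mu=\int(x^2+V-\psi-\log M)\,d\mu\le\log\big(T+e^{-cu^2}\big).$$
By (15), $\Delta\gtrsim1/u$, so $e^{-cu^2}=o(\Delta)$. Hence
$$\kappa-G(\mu)\ge(1-o(1))\Delta+\int V\,d\mu.\tag{16}$$

With $s_i=s(w_i)$, the Lipschitz bound for $s$ gives
$$\frac{\mathcal D(w)+\int V\,d\mu}{(1-2\delta)^2u^2}\ge\frac1{2n}\sum_{i,j}S_{ij}(s_i-s_j)^2+\frac1n\sum_i\sigma_is_i(1-s_i)=\frac1n\sum_{i,j}S_{ij}s_i(1-s_j).$$
Form a random set by including each $i$ independently with probability $s_i$. Its expected $\underline{\mathrm{cut}}$ is at most the last expression. Thus there is a set $A$ with
$$\{w_i\ge(1-\delta)u\}\subset A\subset\{w_i>\delta u\},\qquad(1-2\delta)^2u^2\,\underline{\mathrm{cut}}(A)\le\mathcal D(w)+\int V\,d\mu.$$

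Now let $\delta\to0$ sufficiently slowly with $n$. By Lemma 4.4, $A$ differs from $\{w_i>0\}$ in $o(n)$ elements, and $|A|/n\to p$. Combining the last inequality with (14)–(16),
$$(1-o(1))\Big(\frac{2a}u+\frac{u^2}{a^2}\cdot\frac{\underline{\mathrm{cut}}(A)}\varepsilon\Big)\le\frac{\kappa-\mathcal E(w)}{a^2\varepsilon}+o(1)\le3+o(1).\tag{17}$$

*Step 4: equality.* We have $2/t+t^2\ge3$ for $t>0$, with equality only at $t=1$. Hence (H2) and (17) force
$$u\sim a,\qquad\underline{\mathrm{cut}}(A)\sim\varepsilon,\qquad\kappa-\mathcal E(w)\sim3a^2\varepsilon.$$
By (9), this proves the first assertion. Equations (14)–(16) then force $\Delta\sim2a^2\varepsilon$, $v\sim\sqrt\ell$ and $\zeta\sim\ell/a$.

By the first estimate in (11), $\nu_0(|y|\le(1-\eta)\ell/u)\to0$ for every fixed $\eta>0$. Since the average of $|y|$ is $(1+o(1))\ell/u$, the measure $\nu_0$ concentrates at $-(1+o(1))\ell/a$. On $[-1,0]$ we have $\tilde\mu\le(e/T)\nu_0$. Together with Lemma 4.4, this proves the second assertion.

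It remains to control the tails. Since $\mu$ and $\tilde\mu$ are close in total variation, there is an atom $y_0\sim a$ at which $d\tilde\mu/d\mu\ge\frac12$. There $M(y_0)\lesssim e^{y_0^2}$, so Markov's inequality gives
$$\mu([y_0+t,\infty))\lesssim e^{-y_0t}\qquad(t\ge0).$$
The same argument gives an exponential tail below a point $-(1+o(1))\sqrt\ell$. Since $\mu_w\le C_0\mu$, the numbers $(w_i/a)^2$ are uniformly integrable. The second assertion therefore implies $\|w/a-1_A\|^2=o(n)$. ∎

### 4.4 Point clouds

Let $\eta_h(x)=(\pi h^2)^{-d/2}e^{-\|x\|^2/h^2}$. For a continuous weight $\varphi$ on $\Omega$, bounded above and below by positive constants, put
$$N_h(E;\varphi)=\frac{2\sqrt\pi}h\int_E\int_{\Omega\setminus E}\eta_h(x-y)\sqrt{\varphi(x)\varphi(y)}\,dy\,dx.$$
We use two results from [10, §2.3 and §4], specialized to our setting.

- **(F1)** Almost surely there are maps $Y=Y_n:\Omega\to\{x_1,\dots,x_n\}$ that push $\rho\,dx$ to the empirical measure and satisfy $\|Y-\mathrm{id}\|_\infty=O((\log n)^{3/4}n^{-1/d})$.
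- **(F2)** For every set $E$ of finite perimeter, $N_h(E;\varphi)\to\mathrm{Per}_\varphi(E)$ as $h\to0$. If $h\to0$ and $N_h(E_h;\varphi)$ is bounded, then $1_{E_h}$ converges in $L^1$ along a subsequence to some $1_E$. Along that subsequence, $\mathrm{Per}_\varphi(E)\le\liminf N_h(E_h;\varphi)$.

**Proof of Theorem 3.3.** Our assumption on $h$ gives $\|Y-\mathrm{id}\|_\infty=o(h)$. Hence there are $h_\pm\sim h$ such that, uniformly in $x,y$,
$$(1-o(1))\,\eta_{h_-}(x-y)\le\eta_h(Yx-Yy)\le(1+o(1))\,\eta_{h_+}(x-y).\tag{18}$$
Pairs at distance greater than $\sqrt h$ contribute $O(e^{-c/h})$ to all normalized sums and integrals below, and may be ignored.

*Verification of (H1).* Let $D(x_i)=\frac1n\sum_j\eta_h(x_i-x_j)$, so that $nP_{ij}=\eta_h(x_i-x_j)/D(x_i)$. Extend $\rho$ by zero. Bernstein's inequality and the Borel–Cantelli lemma give, almost surely,
$$\max_i|D(x_i)-(\eta_h*\rho)(x_i)|\lesssim\sqrt{\frac{\log n}{nh^d}}\le\sqrt h.$$
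A Lipschitz domain satisfies an interior cone condition, so $\eta_h*\rho\gtrsim1$ on $\Omega$. Put $\beta(x)=\exp(-\mathrm{dist}(x,\partial\Omega)^2/2h^2)$. Since $\rho$ is Lipschitz,
$$1\lesssim D(x_i)\le(1+o(1))\rho(x_i),\qquad|D(x_i)-\rho(x_i)|\lesssim\sqrt h+\beta(x_i).\tag{19}$$
It follows that $P_{ij}\lesssim P_{ji}$ and
$$|P_{ij}-P_{ji}|\lesssim P_{ij}\big(\sqrt h+\|x_i-x_j\|+\beta(x_i)+\beta(x_j)\big).$$
The $t$-neighborhood of $\partial\Omega$ in $\Omega$ has volume $O(t)$, so (F1) gives $\frac1n\sum_i\beta(x_i)=O(h)$. Summing proves (H1).

*Verification of (H2).* For a set $A$ of indices let $\tilde A=Y^{-1}(\{x_i:i\in A\})$. Then $\int_{\tilde A}\rho=|A|/n$ and
$$\underline{\mathrm{cut}}(A)=\int_{\tilde A}\int_{\Omega\setminus\tilde A}\frac{\eta_h(Yx-Yy)\,\rho(x)\rho(y)}{\max(D(Yx),D(Yy))}\,dy\,dx.$$
By (18) and (19), uniformly in $A$,
$$\frac{2\sqrt\pi}h\,\underline{\mathrm{cut}}(A)\ge(1-o(1))N_{h_-}(\tilde A;\rho)-o(1).\tag{20}$$
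If (H2) failed, (F2) would produce a set of $\rho$-measure $p$ and perimeter less than $\mathcal I$, which is impossible.

*Verification of (H3).* Let $E$ be a minimizer in (4). Include each $i$ independently in a random set $A$, with probability $n\int_{E\cap Y^{-1}(x_i)}\rho$. Then $\mathbb E|A|=pn$ and
$$\mathbb E\,\overline{\mathrm{cut}}(A)\le\int_E\int_{\Omega\setminus E}\frac{\eta_h(Yx-Yy)\,\rho(x)\rho(y)}{\min(D(Yx),D(Yy))}\,dy\,dx.$$
Fix a constant $C\geq 1$ that exceeds $\sup\rho/\min_iD(x_i)$ for large $n$. Let $\varphi$ be continuous, with $\rho\le\varphi\le C\rho$ and $\varphi=C\rho$ near $\partial\Omega$. By (18), (19) and (F2),
$$\limsup\frac{2\sqrt\pi}h\,\mathbb E\,\overline{\mathrm{cut}}(A)\le\mathrm{Per}_\varphi(E).$$
Letting $\varphi\to\rho$ pointwise and using dominated convergence gives $\mathbb E\,\overline{\mathrm{cut}}(A)\le(1+o(1))\varepsilon$.

By Chebyshev's inequality, $\big||A|/n-p\big|\le n^{-1/3}\le h$ with probability $1-o(1)$. Some outcome $A$ therefore has both the size and the cut required in (H3).

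Let $B$ consist of the $\lfloor qn\rfloor$ points outside $A$ with smallest first coordinate. Then $B=H\setminus A$, where $H$ is the set of sample points in a half-space. If $Yx$ and $Yy$ lie on opposite sides of its boundary, then $x$ is within $\|x-y\|+h$ of that hyperplane. Thus (18) gives $\overline{\mathrm{cut}}(H)=O(h)$, and
$$\overline{\mathrm{cut}}(B)\le\overline{\mathrm{cut}}(H)+\overline{\mathrm{cut}}(A)=O(h).$$

*Convergence.* Now take the set $A$ supplied by Theorem 3.2. By (20), $\limsup N_{h_-}(\tilde A;\rho)\le\mathcal I$. By (F2), every subsequence has a further subsequence along which $\tilde A$ converges in $L^1$ to a minimizer $E$ of (4). The asserted weak convergence follows from $\|w/a-1_A\|^2=o(n)$ and $\|Y-\mathrm{id}\|_\infty\to0$. ∎

## 5 Examples

In both examples $P$ is symmetric, so the two notions of cut agree.

### 5.1 Circle

Let $P$ be the lazy random walk on the $n$-cycle, with $P_{ii}=\frac12$ and $P_{i,i\pm1}=\frac14$. Every nontrivial set cuts at least two edges, and exactly two only if it is an arc. Thus (H1)–(H3) hold with $\varepsilon=1/(2n)$. For large $n$, the set $A$ in Theorem 3.2 is an arc of angle $2\pi p+o(1)$, and $\|w\|^2$ is of order $n^{5/3}\log n$.

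The leading eigenvectors of $P-\frac1n\mathbf 1$ are the sinusoids of frequency one. The largest correlation coefficient between $w$ and such a sinusoid tends to
$$\frac{\sqrt2\,\sin(\pi p)}{\pi\sqrt{p(1-p)}}\approx0.88.$$
So the word2vec embedding can be strongly correlated with an eigenvector even when it converges to a step function.

### 5.2 Weakly coupled paths

This example is in the spirit of the graphs of Guattery and Miller [13]. Take $m$ paths with $m$ vertices each, so that $n=m^2$. Give weight $\frac14$ to each path edge. Give weight $\omega/m$, where $\omega=m^{-3/2}$, to each pair of vertices in the same position on different paths. Choose the diagonal to make $P$ stochastic.

Suppose $A$ cuts $N$ path edges and contains a fraction $t_k$ of the vertices in position $k$. Then
$$\mathrm{cut}(A)=\frac N{4m^2}+\frac\omega m\sum_{k=1}^mt_k(1-t_k).$$
If this is $O(\omega)$, then $N=O(\sqrt m)$. In that case all but $O(\sqrt m)$ paths lie entirely inside or outside $A$, and $t_k=|A|/n+o(1)$ uniformly in $k$. This proves (H2) with $\varepsilon=p(1-p)\omega$. Unions of whole paths give (H3). By Theorem 3.2, word2vec selects a union of whole paths, up to $o(n)$ vertices.

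For large $m$, the leading eigenvector of $P-\frac1n\mathbf 1$ is $\cos(\pi(k-\frac12)/m)$, since its eigenvalue $1-\sin^2(\pi/2m)$ exceeds $1-\omega$. It sums to zero on every path, so its correlation with $w$ tends to zero. Every nontrivial set obtained by thresholding it cuts all $m$ paths and has cut $1/(4m)$. This exceeds the cut selected by word2vec by a factor of order $n^{1/4}$.
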